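\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{The privacy budget needed to match randomized response\\ on all joint frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carette computed the covariance matrix of the unbiased joint frequency estimators obtained when $D$ binary columns are perturbed independently by randomized response with parameters $p<q$. We determine, up to an additive constant, the least budget of Local Differential Privacy (LDP) at which an unbiased protocol can have a covariance matrix no larger than this one on every binary dataset. It lies between $\Gamma$ and $\Gamma+6.5$, where
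\[
\Gamma=D\ln\left(1+\frac{(q-p)^2}{\min\{p(1-p),\,q(1-q)\}}\right).
\]
Thus the accuracy of randomized response can be had for its R\'enyi divergence of order two, whereas it spends its divergence of order infinity. The upper bound comes from an explicit one-round protocol, and the lower bound allows interaction. We also find the exact leading term when $\Gamma$ is small, and prove analogous bounds for one-round additive protocols on categorical features.
\end{abstract}

\section{Introduction}

Local Differential Privacy~\cite{KLNRS} lets a collector learn statistics of a population from reports that the users randomize themselves. When each user holds many attributes, the simplest method is to apply randomized response~\cite{Warner} to every attribute separately. For this method, Carette~\cite{Carette} derived the unbiased estimator of every joint frequency and the full covariance matrix $\Sigma$ of these estimators. They are the parameters of his normal approximation.

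The privacy budget of the method grows linearly with the number $D$ of columns. Protocols based on sampling are known to use a budget much better when the goal is a small worst-case error on marginals of a fixed order~\cite{DJW,CKS}. That guarantee does not make them substitutes for randomized response. The matrix $\Sigma$ covers all orders at once and depends on the dataset. On a given dataset, there are combinations of frequencies whose errors largely cancel, and a bound on the error of each marginal does not preserve these cancellations.

In this paper we ask how much of the budget can be saved while giving up nothing in mean or covariance. We require unbiased estimates, and we require that no linear combination of joint frequencies has a larger variance on any dataset. For binary columns we answer the question within an additive constant, for all $D$, $p$, $q$ and all numbers of users. For symmetric randomized response with budget $\eps_0$ per column, the total $D\eps_0$ can be replaced by
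\[
D\ln\left(e^{\eps_0}+e^{-\eps_0}-1\right)+6.5,
\]
and the first term cannot be lowered. That term is close to $D\eps_0^2$ for small $\eps_0$, and it is below $D\eps_0$ for every $\eps_0>0$.

The lower bound is short and uses a single query. The main work is to show that all $2^D-1$ joint frequencies, with all their combinations, cost only a constant more than this query. The protocol that does so sends a random sample of the user's bits and one parity bit through generalized randomized response (GRR).

\section{Background and notations}

We write rows as sign vectors $x\in\{-1,1\}^D$, with $+1$ standing for the bit $1$. All $2^D$ rows are allowed. For a set $S$ of columns, $x_S=\prod_{i\in S}x_i$, and $x|_S$ is the restriction of $x$ to $S$. Throughout, $0<p<q<1$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
$N$, $D$ & numbers of rows and columns & \\
$t_I$ & number of rows equal to $+1$ on all columns of $I$ & \\
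$\Sigma$ & covariance matrix under randomized response & section~\ref{sec-rr}\\
$\kappa$, $v$, $\Gamma$ & parameters derived from $p$ and $q$ & equation~\eqref{eq-par}\\
$\phi$, $\hat\phi(S)$ & a query and its coefficients & section~\ref{sec-dom}\\
$Q^v_x$, $V^v_x$ & second moment and variance forms & equation~\eqref{eq-QV}\\
$\eps^*_k$ & least budget for domination at order $k$ & definition~\ref{def-dom}
\end{tabular}
\caption{Notation}
\end{table}

\subsection{Local Differential Privacy}

A random function $\A$ is $\eps$-LDP if $P(\A(x)=y)\le e^{\eps}P(\A(x')=y)$ for all rows $x,x'$ and outputs $y$. We call $\eps$ its budget. No additive slack is allowed anywhere in this paper.

We call a protocol \emph{additive} if all users independently apply the same $\A$, which has finitely many outputs, and each frequency is estimated by summing a fixed function of the reports.

In an \emph{interactive} protocol, the users have independent private coins and exchange public messages in any number of rounds. The transcript $\omega$ includes the public coins and those of the collector, and the estimators are arbitrary functions of $\omega$. By the chain rule, its probability on the dataset $(x^{(1)},\dots,x^{(N)})$ has the form
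\begin{equation}\label{eq-rect}
c(\omega)\prod_{n=1}^N c_n(\omega,x^{(n)}).
\end{equation}
The protocol is $\eps$-LDP if changing one row changes this probability by a factor of at most $e^\eps$. Probabilities may be replaced by densities. Additive protocols are a special case.

\subsection{Randomized response}\label{sec-rr}

The function $\R_{p,q}$ outputs $1$ with probability $q$ on input $+1$ and with probability $p$ on input $-1$. Otherwise it outputs $0$. Applied independently to all columns, it has budget
\[
\eps_{\rm RR}=D\ln\max\left\{\frac qp,\frac{1-p}{1-q}\right\}.
\]
If $\hat X_{ni}$ is the output for row $n$ and column $i$, the estimator of $t_I$ in~\cite[Theorem~3.5]{Carette} is
\begin{equation}\label{eq-mu}
\mu_I=\sum_{n=1}^N\prod_{i\in I}\frac{\hat X_{ni}-p}{q-p}.
\end{equation}
We denote by $\Sigma$ the covariance matrix of $(\mu_I)_{I\neq\emptyset}$ at the true dataset, and we set
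\begin{equation}\label{eq-par}
\kappa=\frac{(q-p)^2}{\min\{p(1-p),\,q(1-q)\}},\qquad v=\frac4\kappa,\qquad \Gamma=D\ln(1+\kappa).
\end{equation}
The number $\kappa$ is the larger of the two $\chi^2$ divergences between the laws of $\R_{p,q}(1)$ and $\R_{p,q}(-1)$. Hence $\Gamma$ is the largest R\'enyi divergence of order two between the reports of two rows.

\subsection{Queries and domination}\label{sec-dom}

\begin{definition}\label{def-dom}
A protocol \emph{dominates $\R_{p,q}$ at order $k$} if, on every dataset of $N$ rows, its estimator of $(t_I)_{1\le |I|\le k}$ is unbiased and has covariance matrix at most the corresponding block of $\Sigma$, in the positive semidefinite order. We write $\eps^*_k$ for the infimum of the budgets of interactive protocols with this property.
\end{definition}

Our bounds on $\eps_k^*$ hold for every $N\ge1$.

A \emph{query} is a multilinear polynomial $\phi(x)=\sum_S\hat\phi(S)x_S$. The linear combinations of the $t_I$ with $|I|\le k$, including $t_\emptyset=N$, are exactly the sums $\sum_n\phi(x^{(n)})$ with $\phi$ of degree at most $k$. Let $\partial_T$ denote differentiation once in each variable of $T$, and put
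\begin{equation}\label{eq-QV}
Q^v_x(\phi)=\sum_{T}v^{|T|}\,\bigl(\partial_T\phi(x)\bigr)^2,\qquad V^v_x(\phi)=Q^v_x(\phi)-\phi(x)^2 .
\end{equation}
In~\eqref{eq-mu}, a row $x$ contributes $\phi(Z)$ to the estimate of the query $\phi$, where $Z_i=2(\R_{p,q}(x_i)-p)/(q-p)-1$. The $Z_i$ are independent and have mean $x_i$. Their variance is $4p(1-p)/(q-p)^2$ or $4q(1-q)/(q-p)^2$, and the smaller of these is $v$. By lemma~\ref{lem-forms},
\begin{equation}\label{eq-rrvar}
\Var\phi(Z)\ \ge\ V^v_x(\phi),
\end{equation}
with equality at one of the two constant rows. To dominate $\R_{p,q}$ at order $D$, it therefore suffices to give an additive protocol in which the contribution $h_\phi$ of a row $x$ is linear in $\phi$, has mean $\phi(x)$, and has variance at most $V^v_x(\phi)$.

\subsection{Previous work}

Inversion estimators for bitwise randomized response were also studied by Vinterbo~\cite{Vinterbo}. Duchi, Jordan and Wainwright~\cite{DJW} found the minimax rate for the first-order frequencies at small budgets. Cormode, Kulkarni and Srivastava~\cite{CKS} bounded the error of several protocols for marginals of order $k$, including one that reports a randomized parity. The CALM method~\cite{CALM} has each user report a subset of the attributes. For a single categorical feature, optimal protocols are known under scalar losses~\cite{YeBarg,Pan}, and design under a R\'enyi constraint is studied in~\cite{Shvets}. These works optimize or bound a scalar error. They do not give a matrix inequality against $\Sigma$. Minimizing the privacy cost under prescribed variances was proposed in the central model by Xiao et al.~\cite{Xiao}.

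The closest result is due to Bun, Nelson and Stemmer~\cite[Section~5]{BNS}. For small $\eps_0$, they approximate $D$ independent randomized responses within total variation distance $\beta$ by a mechanism of budget $O(\eps_0\sqrt{D\ln(1/\beta)})$. Such an approximation does not guarantee that estimators stay unbiased or that their variances do not grow. Yamamoto and Shibuya~\cite{YS} minimize the total budget while preserving the randomized response of each single attribute, which does not control the joint frequencies. To our knowledge, the budget needed for domination at all orders has not been determined before.

We use several known ideas. The lower bound applies the Chapman--Robbins inequality~\cite{ChapmanRobbins} together with the product form~\eqref{eq-rect}, a standard tool from communication complexity (see~\cite{DuchiRogers} for such methods in LDP). Our main estimator uses Horvitz--Thompson weights~\cite{HT}, and it removes a truncation bias with one random term, in the spirit of Rhee and Glynn~\cite{RheeGlynn}. The protocol for small budgets is the parity protocol of~\cite{CKS} with different sampling weights.

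\section{The least budget for Multi-Dimensional Histograms}

\subsection{Lower bound}

\begin{theorem}\label{thm-lower}
If an interactive $\eps$-LDP protocol dominates $\R_{p,q}$ at order $k$, then
\[
e^\eps+e^{-\eps}-1\ \ge\ \sum_{j=0}^k\binom Dj\kappa^j .
\]
In particular, $\eps_D^*\ge\Gamma$, and $\eps^*_k\ge\Gamma-\ln 2$ whenever $\Gamma\le k\le D$.
\end{theorem}

We prove this in appendix~\ref{app-lower}.

\subsection{A matching protocol}\label{sec-prot}

Let $s=\kappa/(2+\kappa)$, so that
\[
\frac{1+s}{1-s}=1+\kappa,\qquad \frac{1-s}{s}=\frac v2 .
\]
Suppose that each column were revealed exactly with probability $s$ and hidden otherwise. This would estimate $x_i$ with variance $v/2$, half of what we are allowed, but it would not be private. GRR can protect the revealed bits at the desired budget only if their number is capped, and a cap destroys the information on high orders. We restore that information with one more bit.

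\subsubsection{Perturbation}

Set
\[
r=\min\bigl\{D,\ \lceil D\log_2(1+s)\rceil+4\bigr\},\qquad \eta=\frac{(1+s)^D}{2^r},\qquad \tau=\frac{(1-s)^D}{10}.
\]
A user with row $x$ proceeds as follows.
\begin{enumerate}
\item Draw a uniformly random ordering of the columns. Let $J_\ell$ be the set of the first $\ell$ columns.
\item Independently draw $L\sim{\rm Binomial}\bigl(D,2s/(1+s)\bigr)$. If $L>r$, let $B$ be a uniformly random subset of $J_L\setminus J_r$. Otherwise let $B=\emptyset$.
\item With probability $1-\tau$, set $(y,z)=(x|_{J_r},\,x_B)$. With probability $\tau$, draw $(y,z)$ uniformly from $\{-1,1\}^{J_r}\times\{-1,1\}$.
\item Report the ordering, $B$, $y$ and $z$.
\end{enumerate}
Only the $r+1$ signs $(y,z)$ depend on the data.

\subsubsection{Estimation}

Let $b_\ell=\binom D\ell s^\ell(1-s)^{D-\ell}$. For a query $\phi$, a set $J$ of columns and a set $B$ disjoint from $J_r$, define
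\[
\phi_J(y)=\sum_{S\subseteq J}s^{-|S|}\hat\phi(S)\,y_S,\qquad
\psi_B(y)=\sum_{S\subseteq J_r}s^{-|S|-|B|}\hat\phi(S\cup B)\,y_S .
\]
The contribution of a report is
\begin{equation}\label{eq-h}
h_\phi=\frac{G+H-\tau\hat\phi(\emptyset)}{1-\tau},\qquad
G=\sum_{\ell=0}^D b_\ell\,\phi_{J_{\min(\ell,r)}}(y),\qquad
H=\eta\, z\,\psi_B(y)\,\mathbf 1_{\{B\ne\emptyset\}} .
\end{equation}

\begin{theorem}\label{thm-upper}
For all $D\ge1$ and $\kappa>0$, with $v=4/\kappa$, this protocol has budget at most $D\ln(1+\kappa)+\ln 640$. For every row $x$ and every query $\phi$,
\[
E(h_\phi)=\phi(x),\qquad \Var(h_\phi)\le 0.97\,V^v_x(\phi).
\]
\end{theorem}

Appendix~\ref{app-upper} contains the proof. Since $\ln640<6.5$, theorems~\ref{thm-lower} and~\ref{thm-upper} and inequality~\eqref{eq-rrvar} give our main result.

\begin{corollary}\label{cor-main}
For all $N,D\ge1$ and $0<p<q<1$,
\[
\Gamma\ \le\ \eps^*_D\ \le\ \Gamma+6.5 .
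\]
\end{corollary}

Interaction therefore saves at most a constant. So does truncating the histogram at any order $k\ge\Gamma$, however large $D$ is.

\subsection{Small budgets}

When $\Gamma$ is small, the additive constant hides the answer. In that range a second protocol gives the exact leading term.

\begin{theorem}\label{thm-small}
If $\sigma=\sqrt{D\kappa}\le 1/2$, then
\[
\sigma-\sigma^3/24\ \le\ \eps_1^*\ \le\ \eps^*_D\ \le\ \sigma+2\sigma^2 .
\]
The upper bound is achieved by an additive protocol.
\end{theorem}

See appendix~\ref{app-small}. As $\sigma\to0$, the whole histogram costs asymptotically no more than its first-order frequencies.

\subsection{Categorical features}

The lower bound above uses rows that do not occur in a one-hot encoding, so categorical data need their own statement. Consider $f$ features with $d\ge2$ values each. Each feature is perturbed independently by the same $\eps_0$-LDP protocol, which is pure in the sense of Wang et al.~\cite{Wang}. This means that a report determines evidence bits $\hat X_1,\dots,\hat X_d$, where $\hat X_a$ has mean $q$ if the input is $a$ and mean $p$ otherwise. Put $e_a=(\hat X_a-p)/(q-p)$. The reference estimators are~\eqref{eq-mu}, for all sets $I$ containing at most one value of each feature. Domination is defined as before.

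We call the pure protocol \emph{symmetric} if, on a uniformly random input, the covariance matrix of $(e_1,\dots,e_d)$ is invariant under permutations of the values. This covers unary encoding, GRR, and local hashing with a uniformly random hash function. The evidence bits of one feature need not be independent. With the variance again taken on a uniformly random input, let
\[
\gamma=\frac{8(d-1)}{d\,\Var(e_1-e_2)},\qquad
c_d=\begin{cases}1&\text{if $d$ is even,}\\ d^2/(d^2-1)&\text{if $d$ is odd.}\end{cases}
\]

\begin{theorem}\label{thm-cat}
For a symmetric pure protocol, the infimum $\eps^*$ of the budgets of additive protocols that dominate the reference estimators at all orders satisfies
\[
f\ln\left(1+e^{-\eps_0}\gamma\right)\ \le\ \eps^*\ \le\ c_d\,e^{\eps_0}f\gamma+6.5 .
\]
In particular, if $d$ is even, $\eps_0\to0$ and $f\gamma\to\infty$, then $\eps^*=(1+o(1))f\gamma$.
\end{theorem}

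Appendix~\ref{app-cat} gives the proof. For fixed $d$ and $\eps_0\to0$, unary encoding with $p=1-q$ has $\gamma\sim\eps_0^2(d-1)/d$, and GRR has $\gamma\sim4\eps_0^2(d-1)/d^2$. Both spend a total budget of $f\eps_0$.

\section{Examples and discussion}

\subsection{Size of the saving}

Table~\ref{tab-ex} evaluates our bounds, rounded outwards. The first line has the parameters of the experiment in~\cite{Carette}, where little can be saved. The next two use corollary~\ref{cor-main}, and the last uses theorem~\ref{thm-small}.

\begin{table}[h]
\centering
\begin{tabular}{llrrc}
$p$ & $q$ & $D$ & $\eps_{\rm RR}$ & interval containing $\eps^*_D$\\ \hline
0.1 & 0.8 & 4 & 8.32 & $[7.45,\ 8.32]$\\
0.4 & 0.6 & 100 & 40.5 & $[15.4,\ 22.0]$\\
0.49 & 0.51 & 5000 & 200.0 & $[7.99,\ 14.5]$\\
0.4995 & 0.5005 & 2500 & 5.00 & $[0.099,\ 0.121]$
\end{tabular}
\caption{Budget spent by randomized response and budget needed to dominate it.}\label{tab-ex}
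\end{table}

\subsection{Information beyond the linear estimators}

Let $\R$ be the randomized response of a whole row, and let $\A$ define an additive protocol that dominates it at order $D$. Every function of the output of $\R$ equals $\phi(Z)$ for some query $\phi$.

Take two distributions $\pi,\pi'$ of a row, and write $\R\pi$ and $\A\pi$ for the resulting laws of a report. Choose $\phi(Z)$ to be the likelihood ratio of $\R\pi$ to $\R\pi'$. With $K=1+\chi^2(\R\pi\|\R\pi')$, domination gives $E_\pi h_\phi=K$ and $E_{\pi'}h_\phi^2\le K$. The Cauchy--Schwarz inequality then gives $K^2\le K\,(1+\chi^2(\A\pi\|\A\pi'))$, that is,
\[
\chi^2(\A\pi\,\|\,\A\pi')\ \ge\ \chi^2(\R\pi\,\|\,\R\pi')\qquad\text{for all }\pi,\pi'.
\]
Letting $\pi$ tend to $\pi'$ shows that $\A$ has at least the Fisher information of $\R$ in every smooth parametric model of the rows. Moreover, for finite channels, this inequality for all pairs is equivalent to the same inequality for the Kullback--Leibler divergence~\cite[Theorem~1]{MP}. Our two binary protocols are thus \emph{less noisy} than randomized response in the sense of information theory.

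\subsection{Equal covariance allows no saving}

Suppose that an additive $\eps$-LDP protocol is unbiased and has covariance exactly $\Sigma$, at all orders and on every dataset. Let $\phi(Z)$ be the indicator of an output $o$ of $\R$. Then $E(h_\phi^2)=P(\R(x)=o)$ on the row $x$. The left side changes by a factor of at most $e^\eps$ when $x$ changes, so $\eps\ge\eps_{\rm RR}$. An additive protocol that dominates randomized response at a smaller budget must therefore be strictly more accurate on some query.

\section{Conclusion}

For unrestricted binary rows, the accuracy described by the mean and covariance in~\cite{Carette} can be obtained at budget $\Gamma+6.5$, and it cannot be obtained below $\Gamma$. We have compared first and second moments, and we make no claim about how fast the new estimators approach normality. The exact additive constant remains open. So does the sharp leading term for categorical features when $d$ is odd or $\eps_0$ is not small.

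\appendix

\section{Second moments of multilinear estimators}

\begin{lemma}\label{lem-forms}
Let $x$ be a row and $\phi$ a query.
\begin{enumerate}
\item[(a)] If $Z_1,\dots,Z_D$ are independent with means $x_i$ and variances $v_i$, then $E\phi(Z)=\phi(x)$ and
\[
E\phi(Z)^2=\sum_T\bigl(\partial_T\phi(x)\bigr)^2\prod_{i\in T}v_i .
\]
\item[(b)] Let $0<\theta<1$, $a=\theta v/(1+\theta v)$ and $b=(1-\theta)v$. Then
\[
Q^v_x(\phi)\ \ge\ \sum_S a^{D-|S|}\,b^{|S|}\,\hat\phi(S)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Taylor's formula, $\phi(Z)=\sum_T\partial_T\phi(x)\prod_{i\in T}(Z_i-x_i)$. The products for distinct $T$ are orthogonal.

(b) By (a) and independence, $Q_x^v$ is the tensor product over the columns of the forms $(\alpha+\beta x_i)^2+v\beta^2$, acting on the polynomials $\alpha+\beta X_i$. Minimizing over $\beta$ gives $(\alpha+\beta x_i)^2+\theta v\beta^2\ge a\alpha^2$. Hence each factor is at least $a\alpha^2+b\beta^2$. Inequalities between positive semidefinite forms are preserved by tensor products.
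\end{proof}

\section{Proof of theorem~\ref{thm-lower}}\label{app-lower}

\begin{proof}
Let $x^0$ be a constant row at which all the variances $\Var Z_i$ equal $v$. Define
\[
\phi(x)=\sum_{1\le|I|\le k}\kappa^{|I|}\prod_{i\in I}\frac{1-x^0_ix_i}{2},\qquad
\Delta=\sum_{j=1}^k\binom Dj\kappa^j .
\]
Then $\phi(x^0)=0$ and $\phi(-x^0)=\Delta$. Also $|\partial_T\phi(x^0)|=(\kappa/2)^{|T|}$ for $1\le|T|\le k$, and the higher derivatives vanish. Thus $V^v_{x^0}(\phi)=\Delta$.

Let $F$ be the protocol's estimator of $\sum_n\phi(x^{(n)})$. We take expectations on the dataset whose rows all equal $x^0$. Domination gives $EF=0$ and $EF^2\le N\Delta$.

Let $\Lambda_n$ be the likelihood ratio of the transcript when row $n$ is replaced by $-x^0$. Then $E\Lambda_n=1$, and unbiasedness gives $E(F\Lambda_n)=\Delta$. By privacy, $(e^\eps-\Lambda_n)(\Lambda_n-e^{-\eps})\ge0$. Taking expectations yields $\Var\Lambda_n\le e^\eps+e^{-\eps}-2$.

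For $m\ne n$, equation~\eqref{eq-rect} shows that $\Lambda_m\Lambda_n$ is the likelihood ratio for replacing both rows. It has mean $1$, so the $\Lambda_n$ are uncorrelated. By the Cauchy--Schwarz inequality,
\[
(N\Delta)^2=\Bigl(E\Bigl[F\sum_n(\Lambda_n-1)\Bigr]\Bigr)^2\le N\Delta\cdot N(e^\eps+e^{-\eps}-2).
\]
This is the stated inequality. It implies
\[
e^\eps\ \ge\ (1+\kappa)^D\,P\Bigl({\rm Binomial}\Bigl(D,\frac{\kappa}{1+\kappa}\Bigr)\le k\Bigr).
\]
For $k=D$ the probability is $1$. A binomial law has a median that is at most the ceiling of its mean~\cite{KB}, and the mean here is $D\kappa/(1+\kappa)\le\Gamma$. The probability is therefore at least $1/2$ when $k\ge\Gamma$.
\end{proof}

\section{Analysis of the protocol}\label{app-upper}

We use the notation of section~\ref{sec-prot}. Let $u$ be a vector of independent uniform signs, independent of everything else. For $\ell\ge r$, we write $\phi_{J_\ell}(y,u)$ for the value of $\phi_{J_\ell}$ at the vector equal to $y$ on $J_r$ and to $u$ on $J_\ell\setminus J_r$. Grouping the monomials by their part outside $J_r$ gives
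\begin{equation}\label{eq-group}
\phi_{J_\ell}(y,u)=\sum_{B\subseteq J_\ell\setminus J_r}u_B\,\psi_B(y),\qquad \psi_\emptyset=\phi_{J_r}.
\end{equation}
For a fixed row $x$, define
\[
T_\ell=E\bigl[\phi_{J_\ell}(x|_{J_r},u)^2\bigr],
\]
where the expectation is over the ordering and $u$. These numbers control the variance added by the parity bit.

\subsection{The columns beyond the cap}

\begin{lemma}\label{lem-ratio}
If $r<D$, then $\sum_{\ell\ge r}b_\ell\le4b_r$.
\end{lemma}

\begin{proof}
We first show that $\log_2(1+s)\ge4s/(3+s)$ on $[0,1]$. The function $g(s)=\ln(1+s)-(4\ln2)\,s/(3+s)$ vanishes at $0$ and $1$, and
\[
(3+s)^2g'(s)=(1+s)+\frac4{1+s}+4-12\ln2
\]
is decreasing on $[0,1]$. So $g$ first increases and then decreases, and $g\ge0$.

For $r\le\ell<D$ we thus have $\ell\ge4sD/(3+s)$, which means $(D-\ell)/\ell\le3(1-s)/(4s)$. Hence
\[
\frac{b_{\ell+1}}{b_\ell}=\frac{D-\ell}{\ell+1}\cdot\frac s{1-s}\le\frac34 ,
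\]
and summing the geometric series proves the lemma.
\end{proof}

\begin{lemma}\label{lem-key}
If $r<D$, then $\sum_{\ell\ge r}b_\ell T_\ell\le4\,Q^v_x(\phi)$.
\end{lemma}

\begin{proof}
Fix $\vartheta\in[0,s]$. Independently for each column, call it \emph{true} with probability $s$, \emph{scrambled} with probability $(1-s)\vartheta$, and \emph{absent} otherwise. In these three cases, let $Y_i$ be $x_i/s$, $u_i/s$ and $0$ respectively. Then
\[
EY_i=x_i,\qquad \Var Y_i=\frac{(1-s)(s+\vartheta)}{s^2}\le\frac{2(1-s)}s=v .
\]
By lemma~\ref{lem-forms}(a), $E\phi(Y)^2\le Q^v_x(\phi)$.

The event that exactly $r$ columns are true and exactly $m$ are scrambled has probability $b_r\beta_m(\vartheta)$, where
\[
\beta_m(\vartheta)=\binom{D-r}m\vartheta^m(1-\vartheta)^{D-r-m}.
\]
Given this event, the true and scrambled sets have the joint law of $J_r$ and $J_{r+m}\setminus J_r$. The conditional mean of $\phi(Y)^2$ is therefore $T_{r+m}$. Discarding all other events, we obtain
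\begin{equation}\label{eq-theta}
\sum_{m=0}^{D-r}\beta_m(\vartheta)\,T_{r+m}\ \le\ \frac{Q^v_x(\phi)}{b_r}\qquad\text{for every }\vartheta\in[0,s].
\end{equation}

It remains to write $(b_{r+m})_m$ as a mixture of these binomial weights. Take $D$ independent uniform points in $[0,1]$. Let $K$ be the number of points in $[0,s]$, so that $P(K=\ell)=b_\ell$. Let $U$ be the $r$-th smallest point. Then $K\ge r$ if and only if $U\le s$. Given $U$, the $D-r$ larger points are distributed as independent uniform points in $[U,1]$. Hence
\[
b_{r+m}=E\Bigl[\mathbf 1_{\{U\le s\}}\,\beta_m\Bigl(\frac{s-U}{1-U}\Bigr)\Bigr].
\]
When $U\le s$, the argument $(s-U)/(1-U)$ lies in $[0,s]$. Averaging~\eqref{eq-theta} gives
\[
\sum_{m}b_{r+m}T_{r+m}\le\frac{P(K\ge r)}{b_r}\,Q^v_x(\phi),
\]
and lemma~\ref{lem-ratio} completes the proof.
\end{proof}

\subsection{Proof of theorem~\ref{thm-upper}}

\begin{proof}
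\emph{Privacy.} The ordering and $B$ do not depend on $x$. Given them, every value of $(y,z)$ has probability between $\tau2^{-r-1}$ and $1$. Since $2^r\le32(1+s)^D$, every likelihood ratio is at most
\[
\frac{2^{r+1}}\tau\le 640\Bigl(\frac{1+s}{1-s}\Bigr)^D=640(1+\kappa)^D .
\]

\emph{Two facts about the sampling.} First, let $J$ be a random set that contains each column independently with probability $s$. Given its size, $J$ is uniform. So for every function $F$ of a set,
\begin{equation}\label{eq-bern}
\sum_\ell b_\ell\,E F(J_\ell)=EF(J).
\end{equation}
Second, $P(L=\ell)=2^\ell b_\ell/(1+s)^D$. So for $\ell>r$ and $B'\subseteq J_\ell\setminus J_r$,
\begin{equation}\label{eq-LB}
P(L=\ell,\ B=B'\mid\text{ordering})=\frac{2^\ell b_\ell}{(1+s)^D}\,2^{r-\ell}=\frac{b_\ell}\eta .
\end{equation}

Write $E_1$ and $E_0$ for expectations conditional on the truthful and the uniform branch of step~3, respectively.

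\emph{Mean.} By~\eqref{eq-LB}, and by~\eqref{eq-group} with $x$ in place of $u$,
\[
E_1(H\mid\text{ordering})=\sum_{\ell>r}b_\ell\bigl(\phi_{J_\ell}(x)-\phi_{J_r}(x)\bigr).
\]
Adding $G$ gives
\begin{equation}\label{eq-cond}
E_1(G+H\mid\text{ordering})=\sum_{\ell=0}^Db_\ell\,\phi_{J_\ell}(x).
\end{equation}
Now $\phi_J(x)$ is $\phi$ evaluated at the independent variables $x_i\mathbf 1_{\{i\in J\}}/s$, which have mean $x_i$ and variance $v/2$. By~\eqref{eq-bern} and lemma~\ref{lem-forms}(a), $E_1(G+H)=\phi(x)$. In the uniform branch, $E_0G=\hat\phi(\emptyset)$ and $E_0H=0$. It follows from~\eqref{eq-h} that $Eh_\phi=\phi(x)$.

\emph{Variance: preliminary steps.} For the constant query $1$ we have $G=1$ and $H=0$, so $h_1=1$ identically. Subtracting a constant from $\phi$ therefore changes neither $\Var h_\phi$ nor $V^v_x(\phi)$. We may assume that $\phi(x)=0$, and we write $V=V^v_x(\phi)=Q^v_x(\phi)$.

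If $r=D$, then $H=0$ and the bounds on $H$ below are trivial. Otherwise $\eta\le1/16$. In either branch, $y$ is independent of $(L,B)$ given the ordering. By~\eqref{eq-LB}, and by Parseval's identity in~\eqref{eq-group}, we have for $j=0,1$
\begin{equation}\label{eq-H2}
E_j(H^2\mid\text{ordering},y)
=\eta\sum_{\ell>r}b_\ell\sum_{\emptyset\ne B'\subseteq J_\ell\setminus J_r}\psi_{B'}(y)^2
\ \le\ \eta\sum_{\ell>r}b_\ell\,E_u\,\phi_{J_\ell}(y,u)^2 .
\end{equation}

\emph{Variance: the truthful branch.} By~\eqref{eq-H2} and lemma~\ref{lem-key}, $E_1H^2\le4\eta V\le V/4$. By Jensen's inequality, \eqref{eq-bern} and lemma~\ref{lem-forms}(a), the mean square of~\eqref{eq-cond} is at most
\[
E\phi_J(x)^2=\sum_{T\ne\emptyset}(v/2)^{|T|}\bigl(\partial_T\phi(x)\bigr)^2\le V/2 .
\]
In this branch $G$ is a function of the ordering, so the conditional variance of $G+H$ is that of $H$. Hence
\[
E_1(G+H)^2\le V/2+E_1H^2\le 3V/4 .
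\]

\emph{Variance: the uniform branch.} Let $W=\sum_Ss^{-|S|}\hat\phi(S)^2$. Lemma~\ref{lem-forms}(b) with $\theta=1/2$ has $a=1-s$ and $b=(1-s)/s$. It gives $(1-s)^DW\le V$, that is, $\tau W\le V/10$.

For a fixed set $J'$, the mean square of $\phi_{J'}$ at uniform signs is $\sum_{S\subseteq J'}s^{-2|S|}\hat\phi(S)^2$. This sum increases with $J'$, and its average for $J'=J$ is $W$. Jensen's inequality and~\eqref{eq-bern} thus give $E_0G^2\le W$. Likewise, \eqref{eq-H2} gives $E_0H^2\le W/16$. Since $z$ is an independent uniform sign, $E_0(GH)=0$. Hence
\[
\tau\,E_0(G+H)^2\le\frac{17}{16}\,\tau W\le\frac{17}{160}\,V .
\]

\emph{Conclusion.} Using $\tau\le1/10$,
\[
\Var h_\phi\le\frac{(1-\tau)E_1(G+H)^2+\tau E_0(G+H)^2}{(1-\tau)^2}
\le\Bigl(\frac34\cdot\frac{10}9+\frac{17}{160}\cdot\frac{100}{81}\Bigr)V\le0.97\,V. \qedhere
\]
\end{proof}

\section{Proof of theorem~\ref{thm-small}}\label{app-small}

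\begin{proof}
Theorem~\ref{thm-lower} with $k=1$ reads $4\sinh^2(\eps/2)\ge\sigma^2$. The lower bound follows from $\operatorname{arsinh}t\ge t-t^3/6$ for $t\ge0$.

For the upper bound, let $\theta=\sigma/2\le1/4$, so that $D/v=\theta^2$. Take $a$ and $b$ from lemma~\ref{lem-forms}(b), and put
\[
\lambda=a/b,\qquad C=(1+\lambda)^D-1,\qquad \rho=\sqrt{a^{-D}C}.
\]
We have $a^{-D}\le e^{D/(\theta v)}=e^\theta$ and $D\lambda\le\theta^2/(1-\theta)$. For $0\le t<1$ we have $e^t-1\le te^t$ and $e^t\le1/(1-t)$. Therefore
\[
\rho^2\le\frac{\theta^2}{1-\theta}\,e^{\theta/(1-\theta)}\le\frac{\theta^2}{1-2\theta}<1 .
\]

The user draws a nonempty set $S$ with probability $\lambda^{|S|}/C$. She reports $S$ and a random sign $z$ with mean $\rho x_S$. The contribution
\[
h_\phi=\hat\phi(\emptyset)+\frac{C\,\hat\phi(S)\,z}{\rho\,\lambda^{|S|}}
\]
has mean $\phi(x)$. Lemma~\ref{lem-forms}(b), applied to $\phi-\phi(x)$, gives
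\[
\Var h_\phi\le\frac C{\rho^2}\sum_{S\ne\emptyset}\lambda^{-|S|}\hat\phi(S)^2
=\sum_{S\ne\emptyset}a^{D-|S|}b^{|S|}\hat\phi(S)^2\le V^v_x(\phi).
\]
The budget satisfies $\tanh(\eps/2)=\rho$, so
\[
\eps\le2\sinh\frac\eps2=\frac{2\rho}{\sqrt{1-\rho^2}}\le\frac\sigma{\sqrt{1-\sigma-\sigma^2/4}}\le\sigma(1+2\sigma).
\]
The last step holds because $(1+2\sigma)^2(1-\sigma-\sigma^2/4)\ge(1+4\sigma)(1-9\sigma/8)\ge1$ for $\sigma\le1/2$.
\end{proof}

\section{Proof of theorem~\ref{thm-cat}}\label{app-cat}

\begin{proof}
For functions on $\{1,\dots,d\}$, we use the mean $\bar\phi$, the inner product and the norm of the uniform distribution.

\emph{One feature.} A reference estimator for one feature has the form $P=\alpha_0+\sum_a\alpha_ae_a$. It is unbiased for $\phi(a)=\alpha_0+\alpha_a$. On a uniform input, symmetry implies that the covariance matrix of $(e_a)$ acts as $\frac12\Var(e_1-e_2)$ times the identity on vectors of sum zero. Hence, on that input,
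\[
\Var P\ \ge\ w\,\|\phi-\bar\phi\|^2,\qquad w=\frac d2\Var(e_1-e_2)=\frac{4(d-1)}\gamma,
\]
with equality when $\alpha_0=\bar\phi$.

The law of the report on a fixed input $a$ is pointwise within a factor $e^{\eps_0}$ of its law on a uniform input. Since $\Var P=\min_cE(P-c)^2$, the same holds for the variances. With $w_\pm=e^{\pm\eps_0}w$, we obtain
\begin{align}
E_aP^2&\ \ge\ \phi(a)^2+w_-\|\phi-\bar\phi\|^2&&\text{for all }P,\label{eq-catlow}\\
E_aP^2&\ \le\ \phi(a)^2+w_+\|\phi-\bar\phi\|^2&&\text{if }\alpha_0=\bar\phi .\label{eq-catup}
\end{align}

\emph{Upper bound.} Let $g_1,\dots,g_M$ be all the sign-valued functions on $\{1,\dots,d\}$ that equal $+1$ at exactly $\lfloor d/2\rfloor$ points. Encode $a$ as $g(a)=(g_1(a),\dots,g_M(a))$. The centered functions $\tilde g_j=g_j-\bar g_j$ have $\|\tilde g_j\|^2=1/c_d$.

The operator $\phi\mapsto\sum_j\langle\phi,\tilde g_j\rangle\tilde g_j$ commutes with permutations of the values and annihilates constants. It is therefore $\phi\mapsto\Lambda(\phi-\bar\phi)$ for some number $\Lambda$. Its trace gives $\Lambda=M/(c_d(d-1))$. Define the affine polynomial
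\[
\Phi(X)=\bar\phi+\Lambda^{-1}\sum_j\langle\phi,\tilde g_j\rangle\,(X_j-\bar g_j).
\]
It depends linearly on $P$ and satisfies $\Phi(g(a))=\phi(a)$. The squares of its linear coefficients sum to $\|\phi-\bar\phi\|^2/\Lambda$. With $v=\Lambda w_-$, inequality~\eqref{eq-catlow} becomes $Q^v_{g(a)}(\Phi)\le E_aP^2$.

Both sides are positive semidefinite forms in the coefficients of $P$. Taking tensor products over the $f$ independent features, we associate linearly to every combination $P$ of the reference estimators a query $\Phi$ on $fM$ binary columns. For every categorical row $x$ with encoding $g(x)$, it satisfies $\Phi(g(x))=E_xP$ and $Q^v_{g(x)}(\Phi)\le E_xP^2$. Hence $V^v_{g(x)}(\Phi)\le\Var_xP$.

Apply theorem~\ref{thm-upper} to the encoded rows, with $D=fM$ and $\kappa=4/v$. The resulting protocol dominates the reference estimators, and its budget is at most
\[
\frac{4fM}{\Lambda w_-}+6.5=c_d\,e^{\eps_0}f\gamma+6.5 .
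\]

\emph{Lower bound.} Consider a dominating additive $\eps$-LDP protocol, with output probabilities $A_x(y)$. Discard the outputs that never occur, and let $\nu(y)=\min_xA_x(y)>0$. For every row $x$, privacy gives $\sum_yA_x(y)^2/\nu(y)\le e^\eps$.

On one feature, the reflection $\phi\mapsto2\bar\phi-\phi$ is an orthogonal map. Let $O$ be its $f$-th tensor power, and let $\tilde A_x(y)$ be the result of applying $O$ to $x\mapsto A_x(y)$. Then $\sum_x\tilde A_x(y)^2=\sum_xA_x(y)^2$ for each $y$. So there is a row $x$ with
\[
\sum_y\tilde A_x(y)^2/\nu(y)\le e^\eps .
\]

Fix this row and let $\gamma'=4(d-1)/w_+=e^{-\eps_0}\gamma$. For feature $i$, take $\phi_i(a)=1+(2d/w_+)\mathbf 1_{\{a\ne x_i\}}$. Direct computation gives
\[
\phi_i(x_i)=1,\qquad 2\bar\phi_i-\phi_i(x_i)=1+\gamma',\qquad w_+\|\phi_i-\bar\phi_i\|^2=\gamma' .
\]
Let $\phi=\prod_i\phi_i$ and $K=(1+\gamma')^f$. By~\eqref{eq-catup} and independence, some combination of the reference estimators is unbiased for $\phi$ and has second moment at most $K$ on the row $x$. Applying domination to datasets with identical rows, we obtain a function $h$ of the report with the same two properties.

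Unbiasedness gives $\sum_yh(y)\tilde A_x(y)=(O\phi)(x)=K$. By the Cauchy--Schwarz inequality and $\nu\le A_x$,
\[
K^2\le\sum_yh(y)^2\nu(y)\cdot\sum_y\frac{\tilde A_x(y)^2}{\nu(y)}\le Ke^\eps .
\]
Thus $\eps\ge f\ln(1+\gamma')$.

\emph{Asymptotics.} The variable $e_1-e_2$ has mean $1$ on input $1$ and mean $0$ on a uniform input. The likelihood ratio between these two laws lies in $[e^{-\eps_0},e^{\eps_0}]$. The Cauchy--Schwarz argument of appendix~\ref{app-lower} gives $1\le\Var(e_1-e_2)\,(e^{\eps_0}+e^{-\eps_0}-2)$. Hence $\gamma\to0$ as $\eps_0\to0$, uniformly in $d$, and the last statement of the theorem follows from the two bounds.
\end{proof}

\end{document}
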